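# A Convexification Method of Optimal Distortion for a Class of Monotone Global Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, McKinnon and Li showed that a smooth function with partial derivatives at least $1$ and Hessian at least $-\kappa I$ becomes convex after a separable change of variables. On the unit box, the maps provided by their theorem have bi-Lipschitz distortion at least $e^{\kappa}$. It is shown here that, in dimension $n\ge2$, an explicit nonseparable map with convex domain, followed by exponentiation of the function values, needs distortion only $C(1+\kappa)^{3/2}$. The constant $C$ is polynomial in $n$ and in an upper bound $L$ on the partial derivatives, and the functions may be nonsmooth. For fixed $n$ and $L\ge3$, the exponent $3/2$ is optimal among all homeomorphisms that convexify the whole class, whereas separable maps can require exponential distortion for a single function. Matching bounds are obtained for approximate convexification without a curvature assumption. A second map, of quadratic distortion, covers functions that increase uniformly only along rays.

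**Key Words:** Global optimization, monotone optimization, convexification, concave minimization, bi-Lipschitz distortion.

## 1 Introduction

This paper concerns the problem

$$
\max\ f(x)\quad\text{s.t.}\quad g_j(x)\le c_j,\ j=1,\dots,m,\qquad x\in X=[0,1]^n, \tag{1.1}
$$

where $n\ge2$ and $f$ and the $g_j$ increase in every variable. Other boxes, and decreasing functions, reduce to this case by an affine substitution.

Sun, McKinnon and Li [9, Theorem 2.1] converted (1.1) into a concave minimization problem by means of the following result. Let $h\in C^2$ satisfy $\partial h/\partial x_i\ge\varepsilon>0$ and $\nabla^2h\succeq-\sigma I$ with $\sigma>0$. Let $T\in C^2$ be strictly increasing and convex. Let $t(y)=(t_1(y_1),\dots,t_n(y_n))$, where the $t_i$ are strictly monotone $C^2$ functions with $t_i''/(t_i')^2\ge\tau>0$. Then $T(ph(t(y)/p))$ is convex for $p\ge\sigma/(\varepsilon\tau)$. Further transformations were given in [5][10], some nonmonotone problems were treated in [11], and Sun, Luo and Li [8] extended the method to a class of semismooth functions. To our knowledge, the changes of variables used for monotone functions in this literature are all separable, that is, they act on each coordinate individually.

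The loss of accuracy caused by a homeomorphism $\theta:Y\to X$ is measured by its *distortion*

$$
D(\theta)=\operatorname{Lip}(\theta)\operatorname{Lip}(\theta^{-1}),
$$

where Lipschitz constants refer to the Euclidean norm $|\cdot|$. Put $\kappa=\sigma/\varepsilon$. For the map $\theta=t/p$ above, the derivative of $\ln|\theta_i'|$ with respect to $x_i$ is at least $p\tau\ge\kappa$. Hence $D(\theta)\ge e^\kappa$.

Our purpose is to determine how much distortion convexification really requires. For $L\ge1$ and $\kappa\ge0$, let $\mathcal H(L,\kappa)$ be the class of Lipschitz functions $h$ on $X$ such that

$$
1\le\frac{\partial h}{\partial x_i}\le L\quad\text{almost everywhere},\ i=1,\dots,n, \tag{1.2}
$$

and $h+\frac\kappa2|x|^2$ is convex. After division by $\varepsilon$, every function on $X$ covered by the theorem of [9] lies in $\mathcal H(L,\kappa)$ for some finite $L$.

We say that a homeomorphism $\theta:Y\to X$ *convexifies* $h$ if $Y\subset\mathbb R^n$ is convex and $T\circ h\circ\theta$ is convex for some strictly increasing $T$. It convexifies $h$ *with error* $\eta$ if it convexifies a continuous $\tilde h$ with $|\tilde h-h|\le\eta$. For fixed $n\ge2$ and $L\ge3$, we find the least possible distortion as $\kappa\to\infty$ or $\eta\to0$:

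| Functions to be convexified | Separable maps | Arbitrary homeomorphisms |
|---|---|---|
| All of $\mathcal H(L,\kappa)$, exactly | $e^{\Theta(\kappa)}$ | $\Theta(\kappa^{3/2})$ |
| All Lipschitz $h$ satisfying (1.2), with error $\eta$ | $e^{\Theta(1/\eta)}$ | $\Theta(\eta^{-3/2})$ |

The improvement has three costs. The constants depend on $L$, which does not appear in [9]. The new domain is convex but is not a box. Finally, $T$ is an exponential rather than an arbitrary increasing convex function. This last restriction affects neither the feasible set nor the order of the objective values, and we show that $T$ cannot be omitted.

Section 2 constructs the optimal map, and also a simpler radial map that needs no coordinatewise monotonicity. Section 3 proves the lower bounds. Section 4 gives the consequences for problem (1.1).

## 2 Nonseparable convexification transformations of monotone functions

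In this section, $C$ denotes positive constants that depend only on $n$ and $L$ and are bounded by a polynomial in $n$ and $L$. Their values may change from line to line.

Let $p\ge1$, $\delta=p^{-1/2}$ and $A=(n+1)^2L+1$. Write $y=(w,z)\in\mathbb R^{n-1}\times\mathbb R$, $r=|w|$ and $\hat w=w/r$. For $z>0$ define

$$
\xi=z+r^2,\qquad t=p\,(r-z+r^2+z^2),\qquad \mu=t_++\frac{t_+^2}{z},
$$

where $t_+=\max(t,0)$. On the set

$$
Z=\{0\}\cup\{(w,z)\mid w\ge0,\ z>0,\ \mu\le\xi,\ \delta r+A\xi\le A/2\}
$$

define $\varphi(0)=0$ and

$$
\varphi(y)=(\delta w,\ \xi)+\mu\,(A\hat w,\ -1). \tag{2.1}
$$

The last term is read as zero when $\mu=0$, which includes the case $r=0$. The map $\varphi$ compresses the region $t\le0$ into a tube of width $O(p^{-1/2})$. It stretches the remaining layer, of thickness $O(1/p)$, over the rest of its image.

Next put

$$
\ell_i(x)=x_i+\sum_jx_j,\qquad Q=\{x\ge0\mid\ell_i(x)\le1,\ i=1,\dots,n\},\qquad \Pi(x)=\frac{x}{1-\sum_jx_j}.
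$$

The transformation we propose is

$$
h_p(y)=\exp\big(p\,h(\theta_p(y))\big),\qquad \theta_p=\Pi\circ\varphi,\qquad y\in Y_p=\varphi^{-1}(Q). \tag{2.2}
$$

**THEOREM 2.1** *There is a constant $C_*$, bounded by a polynomial in $n$ and $L$, such that the following hold for all $\kappa\ge0$ and $p\ge p_0=C_*(1+\kappa)$.*

(i) *$Y_p$ is compact and convex, and $\theta_p$ is a homeomorphism of $Y_p$ onto $X$.*

(ii) *$h_p$ is convex on $Y_p$ for every $h\in\mathcal H(L,\kappa)$.*

(iii) *$D(\theta_p)\le C_*\,p^{3/2}$.*

PROOF. Primes denote derivatives along a line in $y$-space with unit direction $(w',z')$.

*Step 1: the set $Z$.* On $Z\setminus\{0\}$ we have $\xi\le1/2$ and $t\le\mu\le\xi$. Since $p\ge1$, this gives

$$
z\le\tfrac12,\qquad r\le1,\qquad r\le2z,\qquad \xi\le3z. \tag{2.3}
$$

Where $t\ge0$, put $s=t/z$. There $z/2\le z-z^2\le r+r^2\le2r$ and $z(s+s^2)=\mu\le3z$. Therefore

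$$
z\le4r,\qquad 0\le s\le2,\qquad \mu\le\xi\le5r\qquad\text{when }t\ge0. \tag{2.4}
$$

For $z>0$, the condition $\mu\le\xi$ is equivalent to $(t-\xi)+t_+^2/z\le0$, since both hold when $t\le0$. The functions $t$ and $t-\xi$ are convex in $y$. So is $t_+^2/z$, because it is jointly convex in $(t,z)$ and nondecreasing in $t$. As $\delta r+A\xi$ is convex too, $Z\setminus\{0\}$ is convex. It contains the points $(0,z)$ with $0<z\le1/2$, so by (2.3) its closure is $Z$. Thus $Z$ is compact and convex.

The map $\varphi$ is continuous on $Z$; at the origin this follows from $0\le\mu\le\xi$. Since $t$ is strictly convex, it vanishes at most twice on any segment in $Z\setminus\{0\}$. Away from these zeros, $\varphi$ is smooth along the segment.

*Step 2: the inverse of $\varphi$.* We show that $\varphi$ is a homeomorphism onto

$$
\Delta=\{(u,x_n)\ge0\mid |u|+Ax_n\le A/2\}
$$

and that $\operatorname{Lip}(\varphi^{-1})\le C/\delta$. If $\varphi(y)=(u,x_n)$, then $u$ has the direction of $w$, and

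$$
\rho:=|u|=\delta r+A\mu,\qquad \zeta:=|u|+Ax_n=\delta r+A\xi .
$$

The condition $\mu\le\xi$ reads $\rho\le\zeta$.

Fix $\zeta\in(0,A/2]$. As $r$ increases from $0$, the value $z=(\zeta-\delta r)/A-r^2$ decreases from $\zeta/A$ to $0$. For $0<z\le1/2$, the function $\mu$ is nondecreasing in $r$ and nonincreasing in $z$. Hence $\rho$ increases strictly and continuously from $0$ to $\infty$. Every point of the triangle $0\le\rho\le\zeta\le A/2$ is therefore attained exactly once, with $\zeta=0$ corresponding to $y=0$. So $\varphi$ is a continuous bijection of the compact set $Z$ onto $\Delta$.

On the piece $t\ge0$, we have $s^2\le1+2s$ by (2.4). The partial derivatives of $\mu(r,z)$ thus satisfy

$$
\mu_r=p(1+2r)(1+2s),\qquad 0\le-\mu_z=p(1-2z)(1+2s)+s^2\le2\mu_r. \tag{2.5}
$$

Regarding $\rho$ as a function of $(r,\zeta)$, we obtain $\rho_\zeta=\mu_z$ and

$$
\rho_r=\delta+A\mu_r-(\delta+2Ar)\mu_z\ge\delta+|\rho_\zeta|.
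$$

The inequality $\rho_r\ge\delta+|\rho_\zeta|$ also holds on the piece $t\le0$, where $\rho=\delta r$. On both pieces, the inverse function $r(\rho,\zeta)$ therefore has $|r_\rho|\le1/\delta$ and $|r_\zeta|\le1$. The images of the pieces are semialgebraic, so they divide any segment of the triangle into finitely many intervals. It follows that $r(\rho,\zeta)$ is $(2/\delta)$-Lipschitz.

Finally, $w=ru/|u|$ with $r\le|u|/\delta$, and $z=(\zeta-\delta r)/A-r^2$. Both are therefore $(C/\delta)$-Lipschitz functions of $(u,x_n)$.

*Step 3: a differential inequality.* We claim that there is a constant $C_1\ge1$, of the same kind as $C$, such that

$$
|\varphi'|^2\le\frac{C_1}{p}\Big(a\cdot\varphi''+p\,(a\cdot\varphi')^2\Big) \tag{2.6}
$$

for all $p\ge C_1$, all $a=(b,a_n)\in[1,A-1]^n$, and all points of $Z\setminus\{0\}$ with $t\ne0$.

If $t<0$, then $\varphi'=(\delta w',\xi')$ and $a\cdot\varphi''=2a_n|w'|^2\ge2|w'|^2$. Moreover $|\xi'|\le|a\cdot\varphi'|+C\delta|w'|$. Since $\delta^2=1/p$, inequality (2.6) follows.

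Now let $t>0$. Put $w_\perp=w'-r'\hat w$ and $q=|w_\perp|\le1$. Then

$$
r''=\frac{q^2}r,\qquad \hat w'=\frac{w_\perp}r,\qquad \hat w''=-\frac{q^2\hat w+2r'w_\perp}{r^2}.
$$

Because $\hat w$ is a nonnegative unit vector, $b\cdot\hat w\ge1$, and so

$$
E:=a\cdot(A\hat w,-1)\ge A-a_n\ge1. \tag{2.7}
$$

Differentiating (2.1) gives

$$
\varphi'=\mu'(A\hat w,-1)+\Big(\delta w'+A\frac\mu rw_\perp,\ \xi'\Big), \tag{2.8}
$$

$$
a\cdot\varphi''=2a_n|w'|^2+E\mu''+A\,b\cdot\Big(2\Big(\frac\mu r\Big)'w_\perp-\frac\mu r\,\frac{q^2}r\,\hat w\Big). \tag{2.9}
$$

From $\mu=t+t^2/z$ and $t''=p(2+q^2/r)$ we get

$$
\mu''=(1+2s)t''+2z(s')^2\ge p\Big(2+\frac{q^2}r\Big)+2z(s')^2 .
$$

The ratio $k=r/z$ lies in $[1/4,2]$ and equals $1+s/p-|y|^2/z$. Since $|y|\le\sqrt5\,z$, we have $|k'|\le|s'|+10$. As $\mu/r=(s+s^2)/k$, it follows that $|(\mu/r)'|\le C(1+|s'|)$. Substitution in (2.9) yields

$$
a\cdot\varphi''\ge p\Big(2+\frac{q^2}r\Big)+2z(s')^2-C\Big(1+\frac{q^2}r+q|s'|\Big).
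$$

By (2.3),

$$
Cq|s'|\le2z(s')^2+\frac{C^2q^2}{8z}\le2z(s')^2+\frac{C^2q^2}{4r}.
$$

Hence $a\cdot\varphi''\ge p$ as soon as $p\ge C+C^2/4$.

The second vector in (2.8) has norm at most $C$, by (2.3) and (2.4). So (2.7) gives $|\mu'|\le|a\cdot\varphi'|+C$, and then $|\varphi'|^2\le C(1+(a\cdot\varphi')^2)$. Together with $a\cdot\varphi''\ge p$, this proves (2.6). Equations (2.5) and (2.8) also show that $\operatorname{Lip}(\varphi)\le Cp$.

*Step 4: convexity along segments.* Let $p\ge C_1$, and let $I$ be a segment in $Z$. Let $\psi$ be a $C^2$ function such that, on $\varphi(I)$,

$$
\nabla\psi\in[1,A-1]^n,\qquad\text{and all eigenvalues of }\nabla^2\psi\text{ are at least }-p/C_1. \tag{2.10}
$$

Put $F=\exp(p\,\psi\circ\varphi)$ and $a=\nabla\psi(\varphi)$. Where $t\ne0$, inequality (2.6) gives

$$
F''=pF\Big(\varphi'^{\,T}\nabla^2\psi\,\varphi'+a\cdot\varphi''+p(a\cdot\varphi')^2\Big)\ge0 .
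$$

At a zero of $t$ we have $r>0$, and $\varphi'$ jumps by $|t'|(A\hat w,-1)$. By (2.7), the jump of $F'$ is nonnegative. The origin can only be an endpoint of $I$, and $F$ is continuous there. Thus $F$ is convex on $I$.

*Step 5: conclusion.* The map $\Pi$ is a diffeomorphism of $Q$ onto $X$, with inverse $x/(1+\sum_jx_j)$. On $Q$ we have $1-\sum_jx_j\ge1/(n+1)$. So the first and second derivatives of $\Pi$, and the first derivatives of $\Pi^{-1}$, are bounded by $C$. Also $Q\subset\Delta$, because $|u|+Ax_n\le\frac A2\ell_n(x)$ for $x=(u,x_n)\ge0$.

Applying Step 4 to $\psi=\ell_i$ shows that

$$
Y_p=\{y\in Z\mid \exp(p\,\ell_i(\varphi(y)))\le \exp(p),\ i=1,\dots,n\}
$$

is convex. This proves (i). The Lipschitz bounds of Steps 2 and 3 prove (iii).

Let $h\in\mathcal H(L,\kappa)$ be smooth, and put $\psi=h\circ\Pi$. Then

$$
\frac{\partial\psi}{\partial x_i}=\frac{\partial_ih(\Pi)+\Pi\cdot\nabla h(\Pi)}{1-\sum_jx_j}\in[1,(n+1)^2L],
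$$

and the eigenvalues of $\nabla^2\psi$ are at least $-C(1+\kappa)$. So (2.10) holds on $Q$ when $C_*$ is large enough, and $h_p$ is convex.

For nonsmooth $h$, let $\chi$ be the $n$-fold product of a fixed smooth probability density supported in $(-1,1)$. With $\mathbf 1=(1,\dots,1)$ and $0<\gamma\le1/4$, set

$$
h^\gamma(x)=h(0)+\frac1{1-2\gamma}\int\big[h\big((1-2\gamma)x+\gamma\mathbf 1+\gamma v\big)-h(0)\big]\chi(v)\,dv. \tag{2.11}
$$

Then $h^\gamma$ is smooth, belongs to $\mathcal H(L,\kappa)$, and satisfies $|h^\gamma-h|\le C\gamma$. Letting $\gamma\to0$ proves (ii). **Q.E.D.**

The curvature assumption can be removed if a small error is accepted.

**COROLLARY 2.1** *For $0<\eta\le1$, there is a map $\theta_p$ with $D(\theta_p)\le C\eta^{-3/2}$ that convexifies, with error $\eta$, every Lipschitz function satisfying (1.2).*

PROOF. Under (1.2) alone, the function (2.11) satisfies (1.2) and $|h^\gamma-h|\le C\gamma$. Placing one derivative on $\chi$ gives $\|\nabla^2h^\gamma\|\le C/\gamma$. Take $\gamma=\eta/C$, with $C\ge4$, and apply Theorem 2.1 with $p=p_0$. **Q.E.D.**

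The next transformation has quadratic distortion. In exchange, its constants are explicit and do not involve $n$, and it requires neither a box nor monotonicity in each variable.

**THEOREM 2.2** *Let $\Omega\subset\mathbb R^n$ be a closed convex set with nonempty interior and $0\in\Omega$. Let $\sigma\ge0$ and $0<\varepsilon\le M$. Assume that $h$ is continuous on $\Omega$, that $h+\frac\sigma2|x|^2$ is convex, and that almost everywhere*

$$
|\nabla h(x)|\le M,\qquad x\cdot\nabla h(x)\ge\varepsilon|x|.
$$

*For $p>4\sigma M^2/\varepsilon^3$, put*

$$
\theta(y)=\frac y{1-p|y|},\qquad Y=\Big\{\frac x{1+p|x|}\ \Big|\ x\in\Omega\Big\},\qquad \lambda=\frac{3pM^2}{\varepsilon^3}.
$$

*Then $Y$ is convex, and $\exp(\lambda\,h\circ\theta)$ is convex on $Y$. If $|x|\le R$ on $\Omega$, then $D(\theta)\le(1+pR)^2$.*

PROOF. The function $\nu(y)=1-p|y|$ is concave, and $y=\nu(y)\theta(y)$. Consequently, if $y$ lies between $y^1,y^2\in Y$, then $\theta(y)$ lies in the convex hull of $0$, $\theta(y^1)$ and $\theta(y^2)$. So $Y$ is convex. The singular values of the Jacobian of $\theta$ are $1/\nu$ and $1/\nu^2$, and $1/\nu=1+p|\theta|$. This gives the bound on $D(\theta)$.

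Suppose first that $h$ is smooth, and differentiate along a line at $y\ne0$. Write $\theta'=\alpha\hat y+\theta_\perp$, where $\hat y=y/|y|$ and $\theta_\perp\perp y$, and let $\beta=|\theta_\perp|$. Differentiating $\nu\theta=y$ twice gives

$$
\theta''=-\frac{\nu''}\nu\theta-2\frac{\nu'}\nu\theta'=p\beta^2\hat y+2p\nu\alpha\,\theta'.
$$

Put $d=\nabla h\cdot\hat y\ge\varepsilon$, $H=\nabla h\cdot\theta'$ and $J=\nabla h\cdot\theta_\perp$. Then $\alpha=(H-J)/d$ and $J^2\le(M^2-d^2)\beta^2$. Hence

$$
|\theta'|^2\le\frac{2(H^2+M^2\beta^2)}{\varepsilon^2},\qquad
2p\nu\alpha H\ge-\frac{2pM}\varepsilon\beta|H|\ge-\frac{p\varepsilon}2\beta^2-\frac{2pM^2}{\varepsilon^3}H^2 .
$$

It follows that

$$
(h\circ\theta)''+\lambda H^2\ge\Big(\frac{p\varepsilon}2-\frac{2\sigma M^2}{\varepsilon^2}\Big)\beta^2+\Big(\lambda-\frac{2\sigma}{\varepsilon^2}-\frac{2pM^2}{\varepsilon^3}\Big)H^2 .
$$

Both coefficients are strictly positive, so the second derivative of $\exp(\lambda h\circ\theta)$ is nonnegative.

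For general $h$, take a segment in the interior of $Y$ that avoids $0$. On its image, mollifications of $h$ satisfy the hypotheses with the same $M$ and $\sigma$, and with $\varepsilon$ replaced by numbers tending to $\varepsilon$. Both coefficients are eventually positive, so convexity on the segment passes to the limit. Such segments are dense among the segments of $Y$, and continuity completes the proof. **Q.E.D.**

REMARK 2.1 The use of an exponential to supply curvature in the gradient direction is classical; see [1]. The inverse of the map in Theorem 2.2 adds $p|y|$ to the gauge of a star-shaped set. Gauges and functions increasing along rays have been used in optimization in [7] and, through a different radial transformation, in [2].

For illustration, $h(x)=x_1+x_2+8x_1x_2(x_1-x_2)^2$ satisfies the hypotheses of Theorem 2.2 on $[0,1]^2$ with $\varepsilon=1$. On the edge $x_2=1$, it takes the values $1,\frac52,2$ at $x_1=0,\frac12,1$. No separable map convexifies this function, whatever its distortion.

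## 3 Lower bounds on the distortion

If $\theta$ convexifies $h$ with error $\eta$, then $h\circ\theta$ is within $\eta$ of a continuous quasiconvex function. The two theorems of this section use only this property. We need two facts about planar convex sets. The proof of the second uses a small-triangle estimate that goes back to Rényi and Sulanke [6].

**LEMMA 3.1** *There are absolute constants $C_0,c_0>0$ with the following properties.*

(i) *Let $K\subset\mathbb R^2$ be compact and convex, and let $\rho>0$. Call the intersection of $K$ with a closed half-plane a cap. The caps of diameter at most $\rho$ are all contained in one set of area at most $C_0\rho^2$.*

(ii) *Suppose that each of $N\ge32$ points in the plane is at distance at least $d>0$ from the convex hull of the others. Then their convex hull has area at least $c_0N^4d^2$.*

PROOF. (i) If $K$ has empty interior or perimeter at most $12\rho$, take $K$ itself. Otherwise divide $\partial K$ into at least three arcs with lengths in $[4\rho,8\rho]$, and let $\Gamma_j$ be the unions of two consecutive arcs. A cap of diameter at most $\rho$ has perimeter at most $\pi\rho$. It is therefore the convex hull of a boundary arc that lies in some $\Gamma_j$.

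Let $\tau_j$ be the total turning of $\partial K$ in the interior of $\Gamma_j$, so that $\sum_j\tau_j\le4\pi$. The arc $\Gamma_j$ has length at most $16\rho$, and its tangent stays within angle $\tau_j$ of the initial tangent. So $\Gamma_j$ lies in a rectangle with sides $32\rho$ and $32\rho\tau_j$. These rectangles cover all the caps in question.

(ii) The points are the vertices of a convex polygon, of area $S$, say. Let $T_j$ be the triangle formed by vertex $j$ and its two neighbours. Fewer than $N/4$ exterior angles exceed $8\pi/N$. At any other vertex, the base angles of $T_j$ are at most $8\pi/N\le\pi/4$ and its height is at least $d$. Thus

$$
\operatorname{area}T_j\ge d^2\cot(8\pi/N)\ge d^2N/32 .
$$

By John's theorem [4], a planar convex body contains an ellipse whose dilation by $2$ about its centre contains the body. Hence an area-preserving affine map makes the perimeter of the polygon at most $8\sqrt S$. In the image, fewer than $N/4$ exterior angles exceed $8\pi/N$. Also, at fewer than $N/4$ vertices do the two adjacent sides have total length above $64\sqrt S/N$. At every remaining vertex,

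$$
\operatorname{area}T_j\le\frac12\Big(\frac{32\sqrt S}N\Big)^2\frac{8\pi}N .
$$

Some vertex avoids all three exceptional sets, and comparing the two bounds there proves (ii). **Q.E.D.**

The following theorem shows that the exponent in Theorem 2.1 cannot be lowered, even by a map chosen for $n+2$ given functions.

**THEOREM 3.1** *For each $n\ge2$ there is $c=c(n)>0$ with the following property. For every $\kappa\ge1$ there are $n+2$ real-analytic functions in $\mathcal H(3,\kappa)$ such that any homeomorphism $\theta:Y\to X$ that convexifies each of them, exactly or with error $c/\kappa$, satisfies*

$$
D(\theta)\ge c\,\kappa^{3/2}.
$$

PROOF. Since $D(\theta)\ge1$, we may assume that $\kappa$ is large in terms of $n$. We may also assume that $D(\theta)$ is finite. Put $\omega=\kappa/(n+1)$ and

$$
f(x)=2\sum_ix_i,\qquad \beta_k(x)=\prod_{i=1}^n\sin^2\Big(\omega x_i-\frac{k\pi}{n+1}\Big),\qquad h_k=f+\frac{\beta_k}\omega,\quad k=0,\dots,n.
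$$

The partial derivatives of $h_k$ lie in $[1,3]$, and the absolute row sums of its Hessian are at most $(n+1)\omega$. So $f,h_0,\dots,h_n\in\mathcal H(3,\kappa)$.

The components of $\{\beta_k>0\}$ in $\mathbb R^n$ are open cubes of diameter $\ell=\pi\sqrt n/\omega$. Each number $\omega x_i$ is at distance less than $\pi/(2n+2)$ from $k\pi/(n+1)+\pi\mathbb Z$ for at most one $k$. There are $n$ coordinates and $n+1$ values of $k$, so

$$
\max_k\beta_k(x)\ge b:=\sin^{2n}\frac\pi{2n+2}\qquad\text{for all }x.
$$

Put $\eta=b/(10\omega)<1$, and require $c/\kappa\le\eta$. There are then continuous quasiconvex functions $q,q_0,\dots,q_n$ on $Y$ within $\eta$ of $f\circ\theta,h_0\circ\theta,\dots,h_n\circ\theta$, respectively. Define

$$
K_s=\{y\in Y\mid q(y)\le s\},\qquad d=\frac\eta{2\sqrt n\operatorname{Lip}(\theta)} .
$$

The sets $K_s$ are compact and convex.

*Claim. If $s-\eta\le q(y)\le s$, then some closed half-space $H$ contains the ball of radius $d$ about $y$ and satisfies $\operatorname{diam}\theta(H\cap K_s)\le\ell$.*

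Choose $k$ with $\beta_k(\theta(y))\ge b$. The function $q_k-q$ is within $2\eta$ of $(\beta_k\circ\theta)/\omega$, so $q_k(y)\ge s+7\eta$. Let $G=\{q_k\le s+2\eta\}$, a compact convex set. For $\tilde y\in G$ we have $h_k(\theta(y))-h_k(\theta(\tilde y))\ge3\eta$. Since $h_k$ is $3\sqrt n$-Lipschitz, $|y-\tilde y|\ge2d$. Hence some closed half-space $H$ contains the ball and misses $G$.

On $H\cap K_s$ we have $q_k-q>2\eta$, and so $\beta_k\circ\theta>0$. The set $H\cap K_s$ is connected, so its image lies in a single cube. This proves the claim.

We now estimate the area of a planar section of $K_n$ (the set $K_s$ with $s=n$) in two ways. By invariance of domain, $\theta$ maps the interior of $Y$ onto the interior of $X$. Thus $K_n$ has interior points, and $y^0=\theta^{-1}(0)$ lies on $\partial K_n$.

Let $\tau$ be the largest number in $[0,1]$ for which $y^*=\theta^{-1}(\tau\mathbf 1)$ lies in $K_n$. Then $\tau<1$, $y^*\in\partial K_n$ and $q(y^*)=n$. Consequently $|\tau-\frac12|\le\eta/(2n)<\frac14$. Choose a two-dimensional plane $P$ containing $y^0$, $y^*$ and an interior point of $K_n$. Then $P\cap\partial K_n$ is a closed curve through $y^0$ and $y^*$.

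*Lower estimate.* Let $N=\lfloor1/(8\ell)\rfloor$, which is at least $32$ for large $\kappa$. Since $|\theta(y^0)-\theta(y^*)|>1/4$, the curve contains points $y^1,\dots,y^N$ with

$$
|\theta(y^j)-\theta(y^*)|=2j\ell\le\tfrac14 .
$$

These points are interior to $Y$ and lie on $\partial K_n$, so $q(y^j)=n$. Their images are at least $2\ell$ apart. The half-space that the claim provides for $y^j$ therefore contains none of the other points. So $y^j$ is at distance at least $d$ from the convex hull of the others, and Lemma 3.1(ii) gives

$$
\operatorname{area}(K_n\cap P)\ge c_0N^4d^2\ge\frac{c_1(n)\,\kappa^2}{\operatorname{Lip}(\theta)^2} \tag{3.1}
$$

with $c_1(n)>0$.

*Upper estimate.* By the claim, every point of $(K_s\setminus K_{s-\eta})\cap P$ lies in a cap of $K_s\cap P$ of diameter at most $\ell\operatorname{Lip}(\theta^{-1})$. Apply Lemma 3.1(i) for $s=n,\ n-\eta,\ n-2\eta,\dots$. Since $K_s$ is empty for $s<-\eta$, summation gives

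$$
\operatorname{area}(K_n\cap P)\le\Big(\frac n\eta+2\Big)C_0\,\ell^2\operatorname{Lip}(\theta^{-1})^2\le\frac{c_2(n)\operatorname{Lip}(\theta^{-1})^2}\kappa. \tag{3.2}
$$

Inequalities (3.1) and (3.2) imply $D(\theta)^2\ge(c_1/c_2)\kappa^3$. **Q.E.D.**

For separable maps, one function already forces exponential distortion, whatever $T$ is used.

**THEOREM 3.2** *Let $\kappa\ge12$ and $\Phi=(1+\sqrt5)/2$. The function*

$$
h(x)=2\sum_ix_i-\sqrt{(x_1-x_2)^2+4/\kappa^2} \tag{3.3}
$$

*belongs to $\mathcal H(3,\kappa)$. Every separable homeomorphism $\theta$ that convexifies it, exactly or with error $1/\kappa$, satisfies $D(\theta)\ge\Phi^{\kappa/4-3}$.*

PROOF. Membership follows by differentiation. Write $\theta^{-1}(x)=(F_1(x_1),\dots,F_n(x_n))$. After reflections, all $F_i$ are increasing. Fix $x_3,\dots,x_n$ and suppress them. Put $\ell=4/\kappa$, $N=\lfloor\kappa/4\rfloor$ and

$$
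d_i(k)=F_i((k+1)\ell)-F_i(k\ell),\qquad G_k=\sqrt{d_1(k)d_2(k)},\qquad 0\le k<N .
$$

For $k\le N-3$ and $a=k\ell$, consider the points $x^1=(a,a+3\ell)$, $x^2=(a+3\ell,a)$ and $x^3=(a+\ell,a+\ell)$. Then $h(x^1)=h(x^2)$, and

$$
h(x^3)-h(x^1)>\ell-2/\kappa=2/\kappa. \tag{3.4}
$$

Let $\lambda_i=d_i(k)/(d_i(k)+d_i(k+1)+d_i(k+2))$. If $\lambda_1+\lambda_2\le1$, then, coordinatewise,

$$
(1-\lambda_1)\theta^{-1}(x^1)+\lambda_1\theta^{-1}(x^2)\ge\theta^{-1}(x^3).
$$

At the point on the left, $h\circ\theta$ would then be at least $h(x^3)$. By (3.4), this is impossible for a function within $1/\kappa$ of a quasiconvex one.

So $\lambda_1+\lambda_2>1$, which is the same as $\lambda_1\lambda_2>(1-\lambda_1)(1-\lambda_2)$. By the Cauchy–Schwarz inequality,

$$
G_k>G_{k+1}+G_{k+2}.
$$

Induction gives $G_0\ge\Phi^{N-2}\min_kG_k$. Every $G_k$ lies between $\ell/\operatorname{Lip}(\theta)$ and $\ell\operatorname{Lip}(\theta^{-1})$, so $D(\theta)\ge\Phi^{N-2}$. **Q.E.D.**

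**COROLLARY 3.1** *For fixed $n\ge2$ and $L\ge3$, the least distortions are as stated in the table of Section 1.*

PROOF. The upper bounds for arbitrary homeomorphisms are Theorem 2.1 and Corollary 2.1. The separable map $\theta_i(y_i)=-\kappa^{-1}\ln y_i$ has distortion $e^\kappa$. By the theorem of [9] quoted in Section 1, with $T$ the identity, it makes $h\circ\theta$ convex for all smooth $h\in\mathcal H(L,\kappa)$. The approximation (2.11) then gives both separable upper bounds. The lower bounds are Theorems 3.1 and 3.2, applied in the second row with $\kappa=c/\eta$ and $\kappa=1/\eta$, respectively. **Q.E.D.**

With $p=p_0$, the rate of the exponential in (2.2) is of order $\kappa$. This order is also needed.

**PROPOSITION 3.1** *Let $Y$ be convex, let $\theta:Y\to X$ be a homeomorphism, and let $0<\lambda\le\kappa/(10n)$. If $\exp(\lambda h\circ\theta)$ is convex for every $h\in\mathcal H(3,\kappa)$, then $D(\theta)\ge2^{\kappa/4-2}$. In particular, this bound holds if every $h\circ\theta$ is itself convex.*

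PROOF. Assume that $D(\theta)<\infty$. Consider $S=\sum_i\theta_i$ along the segment from $\theta^{-1}(0)$ to $\theta^{-1}(\mathbf 1)$, parametrized by arc length. The function $e^{\lambda S}$ is convex and attains its minimum only at the initial point. So $S$ increases strictly from $0$ to $n$ and has a right derivative $S'$. The segment has length at most $\sqrt n\operatorname{Lip}(\theta^{-1})$, so $S'\ge\sqrt n/(2\operatorname{Lip}(\theta^{-1}))$ at some point where $S\le n/2$.

Given $0\le a<n-2n/\kappa$, choose $\psi$ with $\psi'=3$ up to $a$, $\psi'=1$ from $a+2n/\kappa$ onwards, and $\psi'$ affine in between. Then $\psi(\sum_ix_i)\in\mathcal H(3,\kappa)$, so $e^{\lambda\psi(S)}\psi'(S)S'$ is nondecreasing. Between $S=a$ and $S=a+2n/\kappa$, the derivative $S'$ therefore grows by a factor of at least $3e^{-4n\lambda/\kappa}>2$.

Starting from the point found above, this can be applied $\lceil\kappa/4\rceil-1$ times. The bound follows from $S'\le\sqrt n\operatorname{Lip}(\theta)$. **Q.E.D.**

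## 4 Concave minimization

Applying (2.2) to the data of (1.1) gives the problem

$$
\begin{aligned}
\max\ &\exp\big(pf(\theta_p(y))\big)\\
\text{s.t. }&\exp\big(pg_j(\theta_p(y))\big)\le\exp(pc_j),\quad j=1,\dots,m,\\
&y\in Y_p .
\end{aligned} \tag{4.1}
$$

**THEOREM 4.1** *Let $f,g_1,\dots,g_m\in\mathcal H(L,\kappa)$, and let $p\ge p_0$. Then*

(i) *Problem (4.1) maximizes a convex function over a compact convex set.*

(ii) *A point $y$ is a global (local) solution of (4.1) if and only if $\theta_p(y)$ is a global (local) solution of (1.1).*

(iii) *For all $y,\tilde y\in Y_p$,*

$$
|\theta_p(y)-\theta_p(\tilde y)|\le\sqrt n\,C_*p^{3/2}\,\frac{|y-\tilde y|}{\operatorname{diam}Y_p}.
$$

PROOF. Part (i) follows from Theorem 2.1. The map $\theta_p$ is a homeomorphism between the two feasible sets and preserves the order of the objective values. This gives (ii), as in [9, Theorem 3.1]. Since $\operatorname{diam}Y_p\le\sqrt n\operatorname{Lip}(\theta_p^{-1})$, we have $\operatorname{Lip}(\theta_p)\le\sqrt n\,D(\theta_p)/\operatorname{diam}Y_p$, which gives (iii). **Q.E.D.**

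Take $p=p_0$, and scale the domain to have diameter $1$. By (iii), $O(\log(nL(1+\kappa)/\eta))$ fixed-point digits of each coordinate of $y$ determine $x$ to accuracy $\eta\le1$. In contrast, consider any separable convexification of (3.3). The proof of Theorem 3.2 gives two points of $X$ at distance $4/\kappa$ whose preimages are within $\Phi^{3-\kappa/4}\operatorname{diam}Y$ of each other. Resolving such a distance takes a number of fixed-point digits proportional to $\kappa$.

EXAMPLE 4.1 Let $n=2$, and let $h$ be the function (3.3) with $\kappa=1000$. Every separable convexification of $h$ has distortion at least $\Phi^{247}>10^{51}$. Theorem 2.2 applies with $\varepsilon=1$, $M=\sqrt{10}$, $\sigma=1000$, $R=\sqrt2$ and $p=5\cdot10^4$. It gives a convexification with distortion below $10^{10}$.

REMARK 4.1 An outer approximation method such as [3] evaluates the objective at vertices that may lie outside $Y_p$. The objective $F$ of (4.1) is convex and Lipschitz, so it extends to the convex function $\min_{\tilde y\in Y_p}\{F(\tilde y)+\operatorname{Lip}(F)|y-\tilde y|\}$ on $\mathbb R^n$. In a branch-and-bound scheme, like the one used for reliability optimization in [9], the transformation is applied to the box of each node separately. The results above concern the conditioning of the change of variables, and no claim is made about running times.
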